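\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GD}{\mathscr{G}_\Delta}
\newcommand{\Lk}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{The Optimal Gain of Linear Flow Trackers on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow tracker is a distributed control system whose outputs follow the integral of the sum of the agents' inputs, multiplied by a gain. Gradient feedback turns any flow tracker into a distributed optimization algorithm, and the gain sets its speed. We ask how large the gain can be for a linear time-invariant dynamics that must run, without retuning, on every strongly connected directed graph with degrees at most $\Delta$. We prove that the best worst-case gain on $n$ agents is $\Delta^{-n+o(n)}$. It is attained by a push--pull cascade with two states per agent, and no fixed amount of memory or of local knowledge of the graph improves the base $\Delta$. The proof rests on a classification: in a stable linear protocol, every mode that no subnetwork can damp is either a push mode or a pull mode. We deduce exponential lower bounds on the time needed for distributed optimization, and a sharp bound on how evenly a linear consensus protocol can weight its agents.
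\end{abstract}

\section{Introduction}

Consensus-based methods for distributed optimization combine a mechanism that mixes information across a network with a mechanism that moves each agent along its own gradient. Touri and Gharesifard~\cite{TG} separated the two. They call a distributed control system a \emph{flow tracker} if its average state obeys $\dot{\bar x}=c_1\sum_i u_i$ and every agent has an exponentially stable observer of $\bar x$. They prove that every such system solves convex optimization problems under gradient feedback.

The constant $c_1>0$, which we call the \emph{gain}, is arbitrary in their definition and is normalized to one in their proof. It multiplies the step-size, however, and an agent that does not know the network cannot normalize it. In this paper we determine how large the gain can be for linear dynamics on directed graphs. We first review the known constructions and the known limitations.

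\emph{Constructions:} On weight-balanced graphs, Laplacian averaging~\cite{OSM} is a linear flow tracker with gain $1/n$. On general strongly connected graphs, push-sum~\cite{KDG,NO} has the same gain~\cite[Theorem~5.2]{TG}, but its observer divides one state by another. Linear schemes with a companion or surplus variable were proposed in~\cite{FGS,CI,WR}. The convergence guarantees in~\cite{CI,WR} require a parameter to lie below a threshold that depends on the whole graph. The push--pull methods of~\cite{XK,PSXN} combine column-stochastic and row-stochastic mixing. Their mixing needs no tuning, but their effective step-size carries the inner product of two Perron vectors, which can be exponentially small.

\emph{Limitations:} Anonymous agents that broadcast without knowing their out-degrees cannot compute an average~\cite{HT}. Our agents know their degrees, and in fact their whole neighborhood up to any fixed radius. Structural restrictions on linear distributed optimization algorithms are derived in~\cite{SVL,VSL}. The closest result to ours that we know is due to Tegling, Bamieh and Sandberg~\cite{TBS}. They show that consensus of integrator chains under fixed relative feedback loses stability in large networks, for instance in long directed rings. These results do not bound the gain of a general linear protocol that remains stable on all graphs.

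\subsection{Statement of contributions}

We consider linear time-invariant protocols with any fixed number of states per agent, whose coefficients are arbitrary functions of a neighborhood of fixed radius. Our first contribution is the optimal worst-case gain of a flow tracker in this class, $\Delta^{-n+o(n)}$. The upper bound makes no assumption on the rate of the observer. Our second contribution is a normal form for all stable protocols in the class. After suitable subnetworks are inserted along the arcs, each surviving mode either splits at forks and adds at joins, or is copied at forks and averaged at joins. Finally, we show that the small gain delays gradient feedback for an exponentially long time, and that linear protocols cannot approximate uniform averaging weights within any subexponential factor.

Two ingredients are classical. Covering graphs have been used to study anonymous networks since Angluin~\cite{Angluin}, and a path with backward arcs is the standard example of an exponentially slow directed random walk. That example does not suffice here, because a signal attenuated by $\Delta^{-n}$ could be restored by a mode that leaks at the rate $\Delta^{-n}$. The main work is to construct, from the protocol itself, graphs on which this cannot happen.

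\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} states the problem. The main results are in Section~\ref{sec:main} and their implications in Section~\ref{sec:impl}. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes. Two auxiliary lemmas are proved in the Appendix.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\one$ for the all-one vector and $\C_+$ for the open right half-plane. For a square matrix $X$, we denote its spectral radius by $\rho(X)$, and the $a$th elementary symmetric function of its eigenvalues by $e_a(X)=\tr(\wedge^aX)$. Eigenvalues are counted with algebraic multiplicity. A matrix is \emph{unipotent} if all its eigenvalues equal $1$.

Let $X(s)$ be a square rational matrix. If the coefficients of its characteristic polynomial are holomorphic at $s=0$, we call the roots of that polynomial at $s=0$ the \emph{limit eigenvalues} of $X$. The matrix itself may have a pole at $0$. We call $X$ \emph{contractive} if it is holomorphic and satisfies $\rho(X(s))<1$ on $\C_+$. In that case each $e_a(X(s))$ is rational and bounded on $\C_+$, so the limit eigenvalues exist and lie in the closed unit disc.

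Arcs point in the direction of information flow: $j\to i$ means that agent $i$ hears agent $j$. Fix $\Delta\ge2$, and let $\GD$ be the class of strongly connected directed graphs, without loops or repeated arcs, whose in-degrees and out-degrees are at most $\Delta$. Fix also a radius $R\ge1$. The \emph{neighborhood} $B(i)$ is the subgraph induced by the agents at undirected distance at most $R$ from $i$. A graph is \emph{tree-like} if, with directions ignored, it has no cycle of length at most $2R+1$. All its neighborhoods are then trees.

We build graphs from \emph{modules}. A module is a finite tree-like directed graph with degrees at most $\Delta$ and with distinguished vertices called inputs and outputs. Each input begins, and each output ends, its own directed path of $R+1$ arcs, called a lead. Leads share no arcs, and a lead meets the rest of the module only at its inner end. We \emph{glue} modules by identifying an output with an input. Gluing preserves the tree-like property. Once all inputs and outputs are glued, the neighborhood of an agent in a module does not depend on what the module was glued to.

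The \emph{fork} is a vertex with one incoming lead and two outgoing leads, and the \emph{join} is its reverse. A \emph{link} is a module with one input and one output in which every agent lies on a walk from the input to the output. Gluing the two ends of a link gives a member of $\GD$.

\section{Problem Formulation}\label{sec:problem}

Consider $n$ agents with scalar inputs $u_i$ and outputs $y_i$. Vector-valued problems are treated coordinatewise. In~\cite[Definition~1]{TG}, a distributed system is a flow tracker if, for some $c_1,c_2>0$ and $\lambda\in[0,1)$,
\begin{equation}\label{eq:tracker}
\dot{\bar x}(t)=c_1\sum_{j=1}^nu_j(t),\qquad
|y_i(t)-\bar x(t)|\le c_2\Big(\lambda^t\|x(0)\|+\int_0^t\lambda^{t-\tau}\|u(\tau)\|\,d\tau\Big).
\end{equation}
Let the functions $f_i$ be convex and differentiable with bounded gradients, and let $\sum_if_i$ have a minimizer. By~\cite[Theorem~4.1]{TG}, the feedback
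\begin{equation}\label{eq:feedback}
u_i(t)=-\alpha(t)\nabla f_i(y_i(t))
\end{equation}
then drives all outputs to a common minimizer, provided that $\alpha:[0,\infty)\to(0,1]$ is non-increasing, square integrable and not integrable. The proof uses $\bar x$ only through~\eqref{eq:tracker}.

We study the following class of dynamics.

\begin{definition}\label{def:protocol}
A \emph{linear protocol} of order $k$ and radius $R$ assigns to every $G\in\GD$ a system
\begin{equation}\label{eq:protocol}
\dot\xi_i=A_{ii}\xi_i+\sum_{j\to i}A_{ij}\xi_j+b_iu_i,\qquad y_i=h_i\xi_i,\qquad \xi_i\in\R^k .
\end{equation}
The constant coefficients $A_{ii},b_i,h_i$ depend only on the isomorphism class of $(B(i),i)$, and $A_{ij}$ depends only on that of $(B(i),i,j)$.
\end{definition}

We impose no sign condition, Laplacian structure or conservation law. We only exclude exponentially growing internal states.

\begin{assumption}[Stability]\label{as:stable}
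For every $G\in\GD$, the system matrix of~\eqref{eq:protocol} has no eigenvalue in $\C_+$.
\end{assumption}

Let $\Psi(t)\in\R^{n\times n}$ be the impulse response of~\eqref{eq:protocol} from $u$ to $y$, and let $H(s)$ be its Laplace transform.

\begin{definition}
A \emph{linear flow tracker} is a linear protocol that satisfies Assumption~\ref{as:stable} and has the following property: for every $G\in\GD$ there is $c_1(G)>0$ such that $\Psi(t)\to c_1(G)\one\one^T$ as $t\to\infty$.
\end{definition}

The limit condition is the input--output form of~\eqref{eq:tracker}. It follows from~\eqref{eq:tracker} by testing with smooth inputs of compact support. Conversely, $\Psi$ is an exponential polynomial, so it approaches its limit exponentially. Hence~\eqref{eq:tracker} holds for the initial states $\xi_i(0)=b_ix_i(0)$, with $c_1\sum_j\big(x_j(0)+\int_0^tu_j\big)$ in the role of $\bar x(t)$. The constants $c_2$ and $\lambda$ may depend on $G$ in any way.

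Our question is how slowly the worst-case gain
\[
c_1^*(n)=\min\{c_1(G):G\in\GD\text{ has at most }n\text{ agents}\}
\]
can decay.

\section{The Optimal Gain}\label{sec:main}

Let $W$ be the adjacency matrix of $G$, with $W_{ij}=1$ if $j\to i$. Let $L=D_{\rm out}-W$ and $L'=D_{\rm in}-W$ be the Laplacians with zero column sums and zero row sums, respectively. The \emph{push--pull cascade} is the protocol of order $2$ and radius $1$ given by
\begin{equation}\label{eq:cascade}
\dot x=-Lx+u,\qquad \dot w=-L'(x+w),\qquad y=x+w .
\end{equation}
It is a continuous-time form of the mixing used in~\cite{XK,PSXN}. Our main result says that no linear flow tracker has a better exponent.

\begin{theorem}\label{thm:main}
Every linear flow tracker, of any order and any radius, satisfies
\[
\limsup_{n\to\infty}c_1^*(n)^{1/n}\le\frac1\Delta .
\]
The cascade~\eqref{eq:cascade} is a linear flow tracker with $c_1^*(n)\ge n^{-1}\Delta^{1-n}$.
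\end{theorem}

The upper bound comes from an estimate that uses stability alone.

\begin{theorem}\label{thm:atten}
Let a linear protocol satisfy Assumption~\ref{as:stable}, and let $1<\gamma<\Delta$. There are $C,\delta>0$ and a sequence of graphs in $\GD$, whose sizes $n$ form an increasing arithmetic progression, with the following property. Each graph has agents $i,j$ such that $H_{ij}$ has no pole in $0<|s|\le\delta$ and
\[
|H_{ij}(s)|\le C\gamma^{-n}\qquad\text{for }|s|=\delta .
\]
\end{theorem}

Since $\delta$ does not depend on $n$, the nonzero poles of $H_{ij}$ cannot approach the origin. This is what prevents a slow mode from restoring the attenuated signal.

To state the structural result behind Theorem~\ref{thm:atten}, give the arc $j\to i$ the weight
\[
K_{ij}(s)=(sI-A_{ii})^{-1}A_{ij}.
\]
The weight of a walk is the product of the weights of its arcs, with later arcs on the left. The \emph{transfer matrix} of a module from an input to an output is the sum of the weights of all walks between them. The sum converges for large $|s|$ and defines a rational $k\times k$ matrix. By symmetry, the fork has the same transfer matrix $S$ to both outputs, and the join has the same transfer matrix $M$ from both inputs. Let $\Lk$ be the set of transfer matrices of links.

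\begin{theorem}\label{thm:normal}
Let a linear protocol satisfy Assumption~\ref{as:stable}. Then all members of $\Lk$ are contractive. Let $r$ be the smallest number of limit eigenvalues of modulus one among them. There are $T\in\Lk$ attaining this minimum and integers $r_1,r_2\ge0$ with $r_1+r_2=r$ such that the following holds. Put
\[
S_\ell=T^\ell ST^\ell,\qquad M_\ell=T^\ell MT^\ell .
\]
For each $\ell\ge1$ there is a change of basis, meromorphic near $s=0$, that makes both $S_\ell$ and $M_\ell$ holomorphic at $0$. In these bases, as $\ell\to\infty$,
\[
S_\ell(0)\to\diag\big(I_{r_1},\tfrac12I_{r_2},0\big),\qquad
M_\ell(0)\to\diag\big(\tfrac12I_{r_1},I_{r_2},0\big).
\]
\end{theorem}

The matrices $S_\ell$ and $M_\ell$ belong to the \emph{padded} fork and join, which carry $\ell$ copies of the link $T$ on each lead. The first $r_1$ modes are copied at forks and averaged at joins, so they are pull modes. The next $r_2$ modes are halved at forks and added at joins, so they are push modes. All other modes are damped. The change of basis scales away one-way couplings between modes, such as the one in~\eqref{eq:cascade}.

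\section{Implications}\label{sec:impl}

\subsection{Distributed Optimization}

One might hope that the transient response of a flow tracker makes up for a small gain. The next result shows that it does not, even if only one agent has a nonzero cost.

\begin{theorem}\label{thm:opt}
Consider a linear flow tracker, let $1<\gamma<\Delta$, and take $C$, $\delta$, the graphs and the agents $i,j$ from Theorem~\ref{thm:atten}. Let $f_j(x)=\sqrt{1+(x-1)^2}$ and let all other costs vanish, so that the minimizer is $x^*=1$. Start from $\xi(0)=0$ and apply~\eqref{eq:feedback} with any positive non-increasing $\alpha$. Then, for every $\tau\ge1/\delta$,
\[
\frac1\tau\int_0^\infty e^{-t/\tau}|y_i(t)-x^*|\,dt\ \ge\ 1-2C\delta\gamma^{-n}\int_0^\tau\alpha(t)\,dt .
\]
\end{theorem}

For a fixed square integrable step-size we have $\int_0^\tau\alpha\le\|\alpha\|_2\sqrt\tau$. The discounted mean error therefore stays above $1/2$ up to horizons of order $\gamma^{2n}$. For $\alpha(t)=1/(1+t)$, it does so up to horizons that are doubly exponential in $n$.

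\subsection{Weighted Consensus}

Now set $u=0$ and $\xi_i(0)=b_ix_i(0)$. Suppose that on every $G\in\GD$ each output converges, to a weighted sum $\sum_jg_{ij}(G)x_j(0)$. The agents need not agree. Let $g^*(n)$ be the minimum of $|g_{ij}(G)|$ over all $i,j$ and all $G\in\GD$ with at most $n$ agents.

\begin{theorem}\label{thm:weights}
Under Assumption~\ref{as:stable}, $\limsup_{n\to\infty}g^*(n)^{1/n}\le1/\Delta$. The same holds for discrete-time protocols $\xi(t+1)=A\xi(t)$ with convergent outputs, coefficients as in Definition~\ref{def:protocol}, and $\rho(A)\le1$ on every $G\in\GD$. The consensus dynamics $\dot x=-L'x$ has $g^*(n)\ge n^{-1}\Delta^{1-n}$.
\end{theorem}

Thus, on the exponential scale, the smallest weight produced by the plain Laplacian flow cannot be improved in the worst case. A protocol designed for all strongly connected graphs restricts to $\GD$ for every $\Delta$. Its worst-case gain, or smallest weight, therefore decays faster than every exponential.

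\section{Technical Details and Proofs}\label{sec:proofs}

Until Section~\ref{sec:rest}, we fix a linear protocol that satisfies Assumption~\ref{as:stable}.

\subsection{Return Matrices}

Let $G\in\GD$ be tree-like, let $G'$ be obtained from $G$ by deleting any set of arcs, and let $\mathcal P$ be a nonempty set of agents. The remaining arcs keep the weights they have in $G$. The \emph{return matrix} $\Theta(s)$ of $G'$ on $\mathcal P$ is a block matrix indexed by $\mathcal P$. Its $(i,j)$ block is the sum of the weights of the walks of positive length from $j$ to $i$ in $G'$ that have no interior vertex in $\mathcal P$. If $G'=G$, eliminating the agents outside $\mathcal P$ from the Laplace transform of~\eqref{eq:protocol} gives
\begin{equation}\label{eq:H}
H_{ij}(s)=h_i\big[(I-\Theta(s))^{-1}\big]_{ij}(sI-A_{jj})^{-1}b_j,\qquad i,j\in\mathcal P .
\end{equation}

\begin{lemma}\label{lem:return}
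Every return matrix is contractive. Moreover, there is $\kappa>0$, depending only on the protocol, such that $\rho(\Theta(s))\le e^{-\kappa s}$ for $0<s\le1$.
\end{lemma}

\begin{proof}
Assign a complex number $z_e$ to each arc $e=(j\to i)$ of $G$. Let $A(z)$ be the system matrix with $A_{ij}$ replaced by $z_eA_{ij}$. We claim that
\begin{equation}\label{eq:polydisc}
\det(sI-A(z))\ne0\qquad\text{if $s\in\C_+$ and $|z_e|\le1$ for all $e$.}
\end{equation}

First let $z_e=\omega^{v_e}$, where $\omega$ is a primitive $p$th root of unity and $v_e\in\Z$. Form the covering graph with vertices $(i,t)$, $t\in\Z/p\Z$, and arcs $(j,t)\to(i,t+v_e)$. Each of its arcs lies on a closed directed walk, obtained by lifting a cycle of $G$ traversed $p$ times. Its connected components therefore belong to $\GD$. Since $G$ is tree-like, $(i,t)$ has the same neighborhood as $i$, and hence the same coefficients. An eigenvector $(\xi_i)$ of $A(z)$ thus lifts to an eigenvector $(\omega^{-t}\xi_i)$ of the system matrix of the cover, with the same eigenvalue. By Assumption~\ref{as:stable}, this eigenvalue is not in $\C_+$. By continuity of eigenvalues, \eqref{eq:polydisc} holds whenever all $|z_e|=1$.

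Now relax $|z_e|=1$ to $|z_e|\le1$, one arc at a time. With the other variables fixed, the polynomial $z_e\mapsto\det(sI-A(z))$ has no zero on the unit circle for any $s\in\C_+$. By the argument principle, its number of zeros in the unit disc does not depend on $s\in\C_+$. This number is zero for large $s$, which proves~\eqref{eq:polydisc}.

Taking $z=0$ shows that all $K_{ij}$ are holomorphic on $\C_+$. Next take $z_e=0$ on the deleted arcs, $z_e=\zeta$ on the other arcs entering $\mathcal P$, and $z_e=1$ elsewhere. Let $K^\circ$ be the block matrix of arc weights of $G'$ among the agents outside $\mathcal P$. The Schur complement formula gives
\[
\det(sI-A(z))=\prod_i\det(sI-A_{ii})\cdot\det(I-K^\circ(s))\cdot\det(I-\zeta\Theta(s)).
\]
With $\zeta=0$ we see that $I-K^\circ$ is invertible on $\C_+$, so $\Theta$ is holomorphic there. Letting $\zeta$ range over the closed unit disc gives $\rho(\Theta(s))<1$.

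There are only finitely many neighborhoods. Hence there is $s_0\ge1$, depending only on the protocol, such that $\|K_{ij}(s)\|\le1/(3\Delta)$ for $\re s\ge s_0$. For such $s$, the block matrix of all arc weights has norm at most $1/3$, so $\|\Theta(s)\|\le1/2$. The three-lines theorem, applied to the bounded function $\tr\Theta(s)^p$ on $0<\re s\le s_0$, gives
\[
|\tr\Theta(s)^p|\le k|\mathcal P|\,2^{-p\re s/s_0}.
\]
Since $\rho(\Theta)=\limsup_p|\tr\Theta^p|^{1/p}$, we may take $\kappa=(\log2)/s_0$.
\end{proof}

Series and parallel connections show that $\Lk$ contains $2MS$, and that it contains $XY$ and $M(X+Y)S$ whenever it contains $X$ and $Y$.

\begin{lemma}\label{lem:words}
Every member of $\Lk$ is contractive. So is every product of factors from $\Lk\cup\{S,M\}$ in which both $S$ and $M$ occur.
\end{lemma}

\begin{proof}
A member of $\Lk$ is the return matrix, at the gluing point, of the graph obtained by closing up the link. For a product, glue the corresponding modules in a ring. Merge the unused outputs of the forks by joins, split the result by forks, and feed it to the unused inputs of the joins. This gives a tree-like member of $\GD$, and the product is a return matrix of its subgraph formed by the ring. Lemma~\ref{lem:return} applies in both cases.
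\end{proof}

\begin{lemma}\label{lem:order}
If $X$ is contractive and $1$ is a limit eigenvalue of multiplicity $\nu$, then $\det(I-X(s))=O(|s|^\nu)$ as $s\to0$.
\end{lemma}

\begin{proof}
An eigenvalue that tends to $1$ is not constant. It therefore has a Puiseux expansion $1-as^\theta+\cdots$ with $a\ne0$ and rational $\theta>0$. Every determination of this series is an eigenvalue, and so has modulus less than one on $\C_+$. Hence
\[
\re\big(ae^{\mathrm i\theta(\varphi+2\pi p)}\big)\ge0\qquad\text{for }|\varphi|<\pi/2,\ p\in\Z .
\]
If $\theta$ were not an integer, these numbers would sum to zero over a period in $p$. They would then all vanish for every such $\varphi$, which is impossible. Thus $\theta\ge1$ for each of the $\nu$ eigenvalues.
\end{proof}

\subsection{Minimal Links}

Let $r$ be as in Theorem~\ref{thm:normal}. Call $X\in\Lk$ \emph{minimal} if it has exactly $r$ limit eigenvalues of modulus one.

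\begin{lemma}\label{lem:one}
If $X$ is minimal, then its $r$ limit eigenvalues of modulus one all equal $1$.
\end{lemma}

\begin{proof}
Assume $r\ge1$ and put $Z=2SM$. By Lemma~\ref{lem:words}, every product of copies of $X$ and $Z$ is a constant multiple of a contractive matrix. By Lemma~\ref{lem:lattice} in the Appendix, we may change basis so that $X$ and $Z$ are holomorphic at $0$. We may also arrange that $X(0)=\diag(U,V)$, where $U$ is $r\times r$ with eigenvalues of modulus one and $\rho(V)<1$.

The members $2MX^\ell S$ and $M(X^\ell+X^{\ell+1})S$ of $\Lk$ have, as their limit eigenvalues, the eigenvalues of
\[
Y_\ell=Z(0)X(0)^\ell\qquad\text{and}\qquad Y_\ell'=Y_\ell\,\tfrac12(I+X(0)),
\]
respectively. For $a>r$ we have $(\wedge^aX(0))^\ell\to0$, so $e_a(Y_\ell)$ and $e_a(Y'_\ell)$ tend to zero. Hence $k-r$ eigenvalues of each matrix tend to zero. By the definition of $r$, the other $r$ have modulus one for large $\ell$. Therefore $|e_r(Y_\ell)|$ and $|e_r(Y'_\ell)|$ both tend to $1$.

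On the other hand, $(\wedge^rX(0))^\ell=(\det U)^\ell\,\Pi+o(1)$, where $\Pi$ is the coordinate projection onto the exterior product of the first $r$ basis vectors. It follows that
\[
e_r(Y_\ell')=\det\big(\tfrac12(I+U)\big)\,e_r(Y_\ell)+o(1).
\]
So $|\det\frac12(I+U)|=1$, which forces every eigenvalue of $U$ to equal $1$.
\end{proof}

In the next lemma it is essential that the threshold does not depend on $X$.

\begin{lemma}\label{lem:absorb}
Let $Y$ be a rational $k\times k$ matrix whose limit eigenvalues exist. Suppose that every product of more than $\nu$ of them has modulus less than one. For each $\varepsilon>0$ there is $\ell_0$ with the following property. If $X$ is such that $XY^\ell$ is contractive for all $\ell\ge1$, then for $\ell\ge\ell_0$ at most $\nu$ limit eigenvalues of $XY^\ell$ have modulus greater than $\varepsilon$.
\end{lemma}

\begin{proof}
Let $a>\nu$. By the Cayley--Hamilton theorem, the sequence
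\[
e_a(XY^\ell)=\tr\big(\wedge^aX\,(\wedge^aY)^\ell\big)
\]
satisfies the linear recurrence given by the characteristic polynomial of $\wedge^aY$. Its terms and the coefficients of the recurrence are holomorphic at $s=0$. At $s=0$ we obtain a recurrence that does not depend on $X$ and has all its roots in the open unit disc. The initial terms are bounded by $\binom ka$. Hence $e_a(XY^\ell)|_{s=0}\to0$, uniformly in $X$. The other coefficients of the characteristic polynomial are bounded, so the claim follows from continuity of roots.
\end{proof}

Apply this with a minimal $Y=T$ and $\nu=r$. The definition of $r$ and Lemma~\ref{lem:one} give the following property.

\begin{itemize}
\item[(P)] For all large $\ell$ and all $X\in\Lk$, the matrix $XT^\ell$ is minimal and has the limit eigenvalue $1$ with multiplicity $r$. Its other limit eigenvalues tend to zero as $\ell\to\infty$, uniformly in $X$.
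\end{itemize}

\subsection{Proof of Theorem~\ref{thm:normal}}

\begin{proof}
The first assertion is part of Lemma~\ref{lem:words}. By (P) with $X=2MS$, there is a minimal $T$ of the form $2MST'$ with $T'\in\Lk$. By Lemma~\ref{lem:words}, every product of copies of $T$, $S_1$ and $M_1$ is then a constant multiple of a contractive matrix. Using Lemma~\ref{lem:lattice}, change basis so that these three matrices are holomorphic at $0$ and
\[
T(0)=\diag(U,V),\qquad U\text{ unipotent of size }r,\qquad\rho(V)<1 .
\]
The entries of $U^\ell$ are polynomials in $\ell$, and $V^\ell$ is exponentially small. If $r=0$, the theorem follows at once. Otherwise let $\tilde S$ and $\tilde M$ be the upper left $r\times r$ blocks of $S_1(0)$ and $M_1(0)$.

\emph{Step 1: unipotence.} Take an acyclic link glued from forks and joins. Assign an integer $a_v\ge0$ to each gluing point $v$, to the input and to the output. Replace the forks and joins by their padded versions $S_1$ and $M_1$, and insert $T^{\ell+a_v}$ at each of these points. The transfer matrix $Y_\ell$ of the resulting link is a finite sum of products. It satisfies
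\[
Y_\ell(0)=\diag(\tilde Y_\ell,0)+O(\theta^\ell)\qquad\text{for some }\theta<1,
\]
where $\tilde Y_\ell$ is the same sum with $T,S_1,M_1$ replaced by $U,\tilde S,\tilde M$. By (P), $\tr Y_\ell(0)^p\to r$ for every $p\ge1$. Hence $\tr\tilde Y_\ell^p$, which is a polynomial in $\ell$, tends to $r$ and is therefore identically $r$. Setting $\ell=0$ shows that $\tilde Y_0$ is unipotent.

\emph{Step 2: triangular form.} Call a word in $U$, $\tilde S$ and $2\tilde M$ balanced if the last two letters occur equally often. After a cyclic permutation, which preserves eigenvalues, no initial segment of a balanced word (read from the right) contains more letters $2\tilde M$ than $\tilde S$. Unless it is a power of $U$, such a word is the matrix $\tilde Y_0$ of a layered link. Indeed, a letter $\tilde S$ puts a fork on every current branch, a letter $2\tilde M$ joins the current branches in pairs, and the letters $U$ determine the $a_v$. So all balanced words are unipotent.

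Kolchin's theorem states that a multiplicative semigroup of unipotent matrices is simultaneously triangularizable~\cite{RR}. Hence the algebra spanned by the balanced words, including the empty word, has the form $\mathcal A=\C I\oplus\mathcal N$. Here $\mathcal N$ is the set of nilpotent elements of $\mathcal A$, and it is a nilpotent ideal.

The matrix $\tilde S$ is invertible, with $\tilde S^{-1}=2\tilde M(2\tilde S\tilde M)^{-1}\in\tilde M\mathcal A$. Conjugation by $\tilde S$ therefore preserves $\mathcal A$, and hence $\mathcal N$. It follows that $U$, $\tilde S$ and $\tilde M$ preserve the chain
\[
\C^r\supseteq\mathcal N\C^r\supseteq\mathcal N^2\C^r\supseteq\dots\supseteq\{0\}.
\]
On each quotient of this chain, $U$ and $2\tilde S\tilde M$ act as the identity. Triangularizing $\tilde S$ on each quotient makes $U,\tilde S,\tilde M$ simultaneously upper triangular. Their diagonal entries in any one position are $1,\sigma,\mu$ with $2\sigma\mu=1$.

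\emph{Step 3: the diagonal entries.} Consider the Wheatstone bridge, with forks $F_1,F_2$, joins $J_1,J_2$ and connections
\[
F_1\to F_2,\quad F_1\to J_1,\quad F_2\to J_1,\quad F_2\to J_2,\quad J_1\to J_2 .
\]
By Step~1, $\tilde M\tilde S^2+\tilde M^2\tilde S+\tilde M^2\tilde S^2$ is unipotent, so $\sigma\mu(\sigma+\mu+\sigma\mu)=1$. Since $\sigma\mu=1/2$, we get $\sigma+\mu=3/2$. Thus $(\sigma,\mu)$ is $(1,\frac12)$ or $(\frac12,1)$. Let $r_1$ and $r_2$ be the numbers of positions of the two kinds.

\emph{Step 4: rescaling.} Up to exponentially small errors, $S_{\ell+1}(0)$ and $M_{\ell+1}(0)$ equal $\diag(U^\ell\tilde SU^\ell,0)$ and $\diag(U^\ell\tilde MU^\ell,0)$. These matrices are upper triangular, with constant diagonals and with entries polynomial in $\ell$. Conjugation by $\diag(\ell^{-p},\ell^{-2p},\dots,\ell^{-kp})$ multiplies the $(a,b)$ entry by $\ell^{-p(b-a)}$. For a large fixed $p$, all off-diagonal entries then tend to zero. A permutation of the coordinates gives the stated form.
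\end{proof}

\subsection{Proof of Theorem~\ref{thm:atten}}

The graphs consist of a long attenuating core and two loops. One loop damps all push modes and the other damps all pull modes. Together they leave room for only $r$ slow modes, and (P) forces all $r$ of them to sit exactly at $s=0$.

\begin{proof}
Fix $\gamma_0\in(1,\gamma)$.

\emph{Step 1: the core.} By Lemma~\ref{lem:girth} in the Appendix, there is a tree-like graph $G_0$ on $\{1,\dots,m\}$, with all in-degrees and out-degrees equal to $\Delta$, that contains the cycle $1\to2\to\dots\to m\to1$. We take $m$ so large that
\[
\eta:=\gamma+(\Delta-1)\gamma_0^{-m}<\Delta .
\]
All arcs of $G_0$ have the same weight $Q(s)$. The return matrix of $G_0$ on all its agents is the Kronecker product of its adjacency matrix with $Q$. The adjacency matrix has the eigenvalue $\Delta$, so $\Delta Q$ is contractive by Lemma~\ref{lem:return}.

Unroll $G_0$ into a covering graph on $\Z$. The arcs of the cycle lift to $v\to v+1$. Every other arc $v\to w$ lifts to $v+tm\to w+(t-2)m$, $t\in\Z$. This cover is tree-like. Each of its vertices has one outgoing arc that advances by $1$, and $\Delta-1$ outgoing arcs that go back by more than $m$. For a large multiple $N$ of $m$, the \emph{core} is the subgraph induced on $\{1,\dots,N\}$.

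Let $g\in\{\gamma_0,\gamma\}$. Summing $g^{\text{displacement}}$ over all walks of length $t$ from $v$ shows that at most $g^{v-w}\eta^t$ of them end at $w$. The limit eigenvalues of $Q$ have modulus at most $1/\Delta$. So there is $\delta_0>0$ such that $\sum_t\eta^t\|Q(s)^t\|$ converges locally uniformly on $0<|s|\le\delta_0$. Hence the sum $\Gamma_{wv}$ of the weights of all walks from $v$ to $w$ inside the core is holomorphic on this punctured disc, and
\begin{equation}\label{eq:core}
\Gamma_{wv}(s)=O(g^{v-w}),\qquad g\in\{\gamma_0,\gamma\}.
\end{equation}
Here and below, bounds are uniform in $N$ and locally uniform on $0<|s|\le\delta_0$.

\emph{Step 2: the central module.} The number of arcs of the cover with exactly one end in the core does not depend on $N$. For each such arc, replace its outer end by the root of a separate finite tree. Choose the trees so that every agent within distance $R$ of the core has in-degree and out-degree $\Delta$, and end their branches with leads. The result is a module whose core agents have the same neighborhoods as the agents of $G_0$. The arcs of the core therefore have weight $Q$. A walk in this module that leaves the core cannot return to it.

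In the tree attached to the arc $0\to1$, choose an input $j$ from which agent $1$ can be reached. In the tree attached to the arc $N\to N+1$, choose an output $i$ that can be reached from agent $N$. Feed all other inputs from a single new input $i'$ by forks, and merge all other outputs into a single new output $j'$ by joins. Make these choices independently of $N$.

Denote the four transfer matrices of this module by $E_{ii'},E_{ij},E_{j'i'},E_{j'j}$, with the output written first. Each is a fixed rational matrix plus a fixed number of terms $X\Gamma_{wv}Y$, where $X$ and $Y$ are rational and do not depend on $N$. A walk from $j$ can enter the core only at $1$. A walk to $i$ can leave the core only at $N$. Every walk from $j$ to $i$ crosses the core. After decreasing $\delta_0$ to avoid the nonzero poles of the fixed matrices, we obtain from~\eqref{eq:core} that
\begin{equation}\label{eq:E}
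E_{ii'}=O(1),\qquad E_{j'j}=O(1),\qquad E_{ij}=O(\gamma^{-N}),\qquad E_{j'i'}=O(\gamma_0^N).
\end{equation}

\emph{Step 3: the two loops.} Take $T,r_1,r_2$ from Theorem~\ref{thm:normal}. Fix $\ell$ so large that the first assertion of (P) holds, and that the hypothesis on $Y$ in Lemma~\ref{lem:absorb} holds for $(Y,\nu)=(S_\ell,r_1)$ and for $(Y,\nu)=(M_\ell,r_2)$. The latter is possible by Theorem~\ref{thm:normal}.

Connect $i$ to $i'$ through $q\ge1$ padded forks in series, and connect $j'$ to $j$ through $q$ padded joins in series. Glue the $q$ unused outputs of these forks to the $q$ unused inputs of these joins. Now $i$ and $j$ can reach each other, and every agent lies on a walk from $\{i,j\}$ to $\{i,j\}$. So the resulting graph $G_N$ is a tree-like member of $\GD$. Its return matrix on $\{i,j\}$ is
\[
\Theta=\begin{pmatrix}\Theta_{ii}&\Theta_{ij}\\ \Theta_{ji}&\Theta_{jj}\end{pmatrix}
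=\begin{pmatrix}E_{ii'}S_\ell^q&E_{ij}\\ M_\ell^qE_{j'i'}S_\ell^q+E_0&M_\ell^qE_{j'j}\end{pmatrix},
\]
where $E_0$ accounts for the $q$ direct connections and does not depend on $N$.

For every $q$, the matrix $E_{ii'}S_\ell^q$ is the return matrix on $\{i\}$ after the arcs at $j$ are deleted. Likewise, $E_{j'j}M_\ell^q$ is the return matrix on $\{j'\}$ after the arcs at $i$ are deleted, and it has the same characteristic polynomial as $\Theta_{jj}$. Both matrices are contractive. By Lemma~\ref{lem:absorb}, we can fix $q$, \emph{independently of $N$}, so that $\Theta_{ii}$ has at most $r_1$, and $\Theta_{jj}$ at most $r_2$, limit eigenvalues of modulus greater than $1/4$.

The number $n$ of agents of $G_N$ is now $N$ plus a constant. Decrease $\delta_0$ once more, so that $S_\ell$, $M_\ell$, $E_0$ and $(sI-A_{jj})^{-1}$ have no pole in $0<|s|\le\delta_0$. By~\eqref{eq:E}, the matrix
\[
\hat\Theta=\begin{pmatrix}\Theta_{ii}&\gamma^N\Theta_{ij}\\ \gamma^{-N}\Theta_{ji}&\Theta_{jj}\end{pmatrix},
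\]
which is similar to $\Theta$, is $O(1)$, and its lower left block tends to zero as $N\to\infty$.

\emph{Step 4: the determinant.} Put $D_N(s)=\det(I-\Theta(s))$. The characteristic polynomials of $\Theta$, $\Theta_{ii}$ and $\Theta_{jj}$ have coefficients that are holomorphic on the whole disc $|s|\le\delta_0$. On the boundary circle, the first polynomial minus the product of the other two tends to zero as $N\to\infty$. By the maximum principle, it also tends to zero at $s=0$. For large $N$, therefore, $\Theta$ has at most $r_1+r_2=r$ limit eigenvalues of modulus greater than $1/2$. By Lemma~\ref{lem:return}, every eigenvalue of $\Theta(s)$ is at distance at least $1-e^{-\kappa s}$ from $1$ when $0<s\le1$. Hence
\begin{equation}\label{eq:lower}
\liminf_{s\downarrow0}\,s^{-r}|D_N(s)|\ge\kappa^r2^{-2k}.
\end{equation}

On the other hand, $D_N=\det(I-\Theta_{jj})\det(I-X)$, where
\[
X=\Theta_{ii}+\Theta_{ij}(I-\Theta_{jj})^{-1}\Theta_{ji}
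\]
is the transfer matrix of the link obtained by cutting $G_N$ at $i$. This link begins with the padding of the first fork, so $X=X'T^\ell$ with $X'\in\Lk$. By (P) and Lemma~\ref{lem:order}, $D_N$ vanishes at $0$ to order at least $r$.

Thus $s^{-r}D_N(s)$ is holomorphic on $|s|\le\delta_0$. It is bounded there uniformly in $N$, by the maximum principle. By~\eqref{eq:lower}, its value at $0$ is bounded away from zero, uniformly for large $N$. Cauchy's estimate now gives $c>0$ and $\delta\in(0,\delta_0)$, independent of $N$, such that
\[
|D_N(s)|\ge c|s|^r\qquad\text{for }|s|\le\delta\text{ and all large }N .
\]

\emph{Step 5: conclusion.} By Cramer's rule, $(I-\hat\Theta)^{-1}$ is holomorphic on $0<|s|\le\delta$, and it is bounded on $|s|=\delta$ uniformly for large $N$. Moreover,
\[
\big[(I-\Theta)^{-1}\big]_{ij}=\gamma^{-N}\big[(I-\hat\Theta)^{-1}\big]_{ij}.
\]
The agents $i$ and $j$ are gluing points, so $h_i$, $A_{jj}$ and $b_j$ do not depend on $N$. The theorem follows from~\eqref{eq:H}.
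\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:opt} and~\ref{thm:weights}}\label{sec:rest}

Suppose that $\Psi(t)$ converges on every graph. Then $sH_{ij}(s)$ is holomorphic at $0$, with value $\lim_{t\to\infty}\Psi_{ij}(t)$. On the graphs of Theorem~\ref{thm:atten}, the maximum principle gives
\begin{equation}\label{eq:sH}
|sH_{ij}(s)|\le C\delta\gamma^{-n}\qquad\text{for }|s|\le\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At $s=0$, \eqref{eq:sH} reads $c_1(G)\le C\delta\gamma^{-n}$. The sizes of these graphs form an arithmetic progression and $c_1^*$ is non-increasing, so $\limsup_nc_1^*(n)^{1/n}\le1/\gamma$. Now let $\gamma\uparrow\Delta$.

The system matrix of~\eqref{eq:cascade} is block triangular with diagonal blocks $-L$ and $-L'$. Each block has a simple eigenvalue $0$, and its other eigenvalues lie in the open left half-plane. So Assumption~\ref{as:stable} holds. Let $\pi$ and $\pi'$ be the positive probability vectors with $L\pi=0$ and $\pi'^TL'=0$. The transfer matrix is
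\[
H(s)=s(sI+L')^{-1}(sI+L)^{-1}.
\]
Its only pole in the closed right half-plane is a simple pole at $0$, with residue $(\pi'^T\pi)\one\one^T$. Thus the cascade is a linear flow tracker with $c_1(G)=\pi'^T\pi\ge\min_i\pi_i$. The equation $L\pi=0$ gives $\pi_i\ge\pi_j/\Delta$ whenever $j\to i$. Some entry of $\pi$ is at least $1/n$, and every agent can be reached from that one in at most $n-1$ steps. Hence $\min_i\pi_i\ge n^{-1}\Delta^{1-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Only $u_j$ is nonzero, and $|u_j|\le\alpha$. The Laplace transforms therefore satisfy $\hat y_i=H_{ij}\hat u_j$ on $\C_+$. Put $s=1/\tau$. Since $\alpha$ is non-increasing,
\[
|\hat u_j(s)|\le\sum_{p\ge0}e^{-p}\int_0^\tau\alpha(t)\,dt\le2\int_0^\tau\alpha(t)\,dt .
\]
The left side of the claimed inequality is at least $1-|s\hat y_i(s)|$, and~\eqref{eq:sH} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
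We have $g_{ij}=\lim_t\Psi_{ij}(t)$, so the upper bound follows from~\eqref{eq:sH} as before. In discrete time, the matrices $A-I$ define a linear protocol that satisfies Assumption~\ref{as:stable}. It has the same limiting weights, because $e^{t(A-I)}=e^{-t}\sum_pt^pA^p/p!$. For $\dot x=-L'x$ we have $g_{ij}=\pi'_j$, and the argument given for $\pi$ applies to $\pi'$ with the arcs reversed.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

The optimal worst-case gain of a linear flow tracker on graphs of degree at most $\Delta$ is $\Delta^{-n+o(n)}$, and the push--pull cascade attains it. The reason is that push and pull are the only modes that a stable linear protocol can carry through every subnetwork. Push-sum avoids the bound by dividing, although the imbalance of the graph then enters its observer bound~\cite[Proposition~2]{TG}.

We have not estimated the $o(n)$ term, which depends on the protocol. Our proof also uses time invariance, and the fact that an agent treats indistinguishable neighbors alike. We do not know whether the exponent remains the same when agents may number their arcs, or when the coefficients are bounded functions of time.

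\appendix
\section*{Appendix}

The following two facts are standard, and we include proofs for completeness. The first uses a trace argument that goes back to Burnside; see~\cite{Bass} for groups. The second is a directed form of a theorem of Sachs~\cite{Sachs}.

\begin{lemma}\label{lem:lattice}
Let finitely many $k\times k$ matrices be meromorphic near $0$. Suppose that every product of copies of them has a characteristic polynomial with coefficients holomorphic at $0$. Then one meromorphic change of basis makes all of them holomorphic at $0$.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the ring of holomorphic germs at $0$, which is a principal ideal domain, and let $\mathbb F$ be its field of fractions. We use induction on $k$.

Suppose that the matrices have a common invariant subspace other than $\{0\}$ and $\mathbb F^k$. Put them in block upper triangular form. The diagonal blocks of every product have eigenvalues that are bounded near $0$, so the diagonal blocks inherit the hypothesis. By induction we may assume that they are holomorphic. Conjugation by $\diag(I,s^pI)$, with $p$ large, then removes the poles of the off-diagonal blocks.

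Otherwise, the unital $\mathbb F$-algebra $\mathcal B$ generated by the matrices acts irreducibly. The set $\{X\in\mathcal B:\tr(X\mathcal B)=0\}$ is an ideal of nilpotent matrices. It is therefore a nilpotent ideal, and it is zero by irreducibility. So the trace form on $\mathcal B$ is nondegenerate. Choose a basis of $\mathcal B$ that consists of products, allowing the empty product $I$. All products have their traces in $\mathcal O$, so all products lie in the $\mathcal O$-span of the dual basis. The columns of all products therefore span a finitely generated $\mathcal O$-module. This module is free of rank $k$ and invariant under the given matrices, so any basis of it has the required property.
\end{proof}

\begin{lemma}\label{lem:girth}
There are arbitrarily large tree-like directed graphs that have all in-degrees and out-degrees equal to $\Delta$ and contain a directed Hamiltonian cycle.
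\end{lemma}

\begin{proof}
The free group on $\Delta$ generators is residually finite, so it has a finite quotient whose Cayley graph is tree-like. Take many disjoint copies of this graph. The arcs of the first generator partition the vertices into directed cycles.

Suppose that there is more than one such cycle. Then there are vertices $v,w$ on different cycles at undirected distance greater than $2R+3$. Otherwise the diameter would be at most $4R+6$, which is impossible for a large graph of bounded degree. Replace the cycle arcs $v\to v^+$ and $w\to w^+$ by $v\to w^+$ and $w\to v^+$. This preserves the degrees and merges the two cycles.

An undirected cycle through a new arc contains a path of old arcs that either joins $\{v,v^+\}$ to $\{w,w^+\}$, or joins $v$ to $v^+$ without using the deleted arc. In both cases the path has length at least $2R+1$, so the graph remains tree-like. Repeat until a single cycle is left.
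\end{proof}

\end{document}
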